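# Option Takeover in Hierarchical Average Reward Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Option-critic methods train intra-option policies, termination functions and the policy over options on a single objective. Their convergence theory concerns the reward and does not say which options are learned. We address that question for the ordinary differential equation of the tabular average reward algorithm.

Our main theorem covers every ergodic MDP with a unique optimal policy, any number of options, and any learning rates. As the scale of a random initialization tends to zero, with probability tending to one, the two-level agent attains the optimal gain and **a single option takes over every state**. Its termination probability and the use of all other options decay as powers of the training time.

At any depth, almost every run that attains the optimal gain converges to the occupancy of a deterministic hierarchy with one recurrent class. A deliberation cost therefore forces a takeover. Finally, without that cost, every set of subgoals is learned from an open set of initializations, whatever the rewards.

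## Introduction

Temporal abstraction is useful when different options do different jobs. Bacon, Harb and Precup (2017) proposed to obtain such options from the reward alone. Riemer et al. (2018; 2020) extended the method to deep hierarchies and derived the option-critic policy gradient (OCPG) of the whole architecture. Dharmavaram, Riemer and Bhatnagar (2019) carried OCPG over to the average reward criterion and studied its convergence through an ordinary differential equation (ODE).

Convergence of the reward does not identify the hierarchy. Once every option acts optimally, all ways of selecting and terminating options earn the same gain, so the training dynamics decide among them. In experiments, options often shrink to single steps or one option absorbs the task (Vezhnevets et al. 2017; Harb et al. 2018).

A heuristic example shows the mechanism behind our results. Take one state, a good action, a bad action, and two options. An option used with frequency $d_o$ errs with probability of order $1/\int_0^t d_o$. The option that has been used more is thus slightly better, and the gradient favors it further. This signal has size $1/t$. It vanishes, but its integral diverges, so it can destroy the hierarchy long after the learning curve has flattened.

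Shazeer et al. (2017) describe this self-reinforcement informally for mixtures of experts. For a square-loss model, however, Xu, Deng and Zeng (2026) prove that jointly trained experts do *not* collapse in the limit, because the signal decays exponentially. The closest work on options is by Liu and Jing (2026). They analyze the greedy rule that terminations approach under a value-based selector, and show that it either fires at every step or can block exploration. We analyze the coupled gradient dynamics of all the components. To our knowledge, no earlier work proves that these dynamics lead to a takeover.

Our methods draw on the theory of implicit bias (Lyu and Li 2020; Ji and Telgarsky 2020; Cai et al. 2025), which gives convergence in direction and first-order conditions on the limit. Such conditions cannot settle our question, because the run in which all options remain identical satisfies them too.

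## Policy-Gradient Dynamics

Consider a finite communicating MDP $(S,A,P,r)$ with optimal gain $J^*$. Fix a solution $h^*$ of its optimality equation, and set

$$\Delta(s,a)=J^*+h^*(s)-r(s,a)-\sum_{s'}P(s'|s,a)h^*(s')\ \ge 0 .$$

We assume throughout that every state has an action with $\Delta>0$.

The agent has $N\ge2$ levels. It holds a *stack* $o=o^{1:N-1}$, with at least two options available at each level. On entering a state, it tests the terminations $\beta^{N-1},\beta^{N-2},\dots$ until some option continues. The super-option $o^0$ always continues. The agent then redraws the terminated levels from the top down with the policies $\pi^\ell$, and draws an action from $\pi^N$.

Each of these choices is a softmax with its own logits. For a termination, this is a sigmoid of the difference of two logits. Each termination incurs a deliberation cost $\kappa\ge0$, and $J(\theta)$ is the average reward net of these costs. We study

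$$\dot\theta_e=\alpha_e\,\frac{\partial J}{\partial\theta_e}. \tag{1}$$

The rate $\alpha_e>0$ may depend on the level, and on whether $\theta_e$ belongs to a policy or a termination. Equation (1) is the OCPG ODE with an exact critic and no projection.

A solution of (1) is a *run*, and it is *successful* if $J\to J^*$. We write $d_t(s,o,a)$ for the stationary distribution of the hierarchy $\theta(t)$. Two of our theorems use the following condition.

**(U)** Each state has exactly one action $a^*(s)$ with $\Delta=0$, and the chain $P^*(s'|s)=P(s'|s,a^*(s))$ is irreducible.

An MDP is *ergodic* if every deterministic flat policy induces an irreducible chain. For an ergodic MDP, (U) says that the optimal policy is unique, which holds for almost every reward function.

## Takeover by a Single Option

We begin with the standard two-level architecture and a small random initialization.

**Theorem 1 (Takeover Theorem).** *Let the MDP be ergodic and satisfy (U). Let $N=2$ and $\kappa=0$, with $K\ge2$ options and arbitrary learning rates. For Lebesgue-almost every $\xi$ there are an option $o^*$ and a number $\sigma_0>0$ with the following property. For every $0<\sigma<\sigma_0$, the run from $\theta(0)=\sigma\xi$ is successful, and there is $\gamma>0$ such that*

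$$d_t(s,o)=O(t^{-\gamma}),\qquad \pi^1(o|s)=O(t^{-\gamma}),\qquad \beta^1(s,o^*)=O(t^{-\gamma})$$

*for all states $s$ and all $o\ne o^*$. In particular, for $\theta(0)\sim\mathcal N(0,\sigma^2I)$, the probability of such a takeover tends to one as $\sigma\to0$.*

*Proof.* See Appendix C. ∎

The same option wins in every state, even if the MDP consists of rooms joined by narrow doorways. An option persists for several steps, so a lead in one state spreads to the neighboring states. The fastest instability of the symmetric run is therefore a Perron vector, with one sign across the whole state space. We show that the nonlinear dynamics never reverse the lead that it creates.

## Deep Hierarchies and Deliberation Costs

Next, we allow any depth, any initialization scale, and any communicating MDP satisfying our standing assumption. A hierarchy is *deterministic* if all its selection, action and termination probabilities are $0$ or $1$.

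**Theorem 2 (Collapse Theorem).** *Let $N\ge2$ and $\kappa\ge0$. For almost every $\theta(0)$ whose run is successful, $d_t$ converges to the stationary distribution $d^T$ of a deterministic hierarchy $T$ with a single recurrent class. Wherever $d^T$ vanishes, $d_t=O(t^{-\gamma})$ for some $\gamma>0$. If $\kappa>0$, then $d^T$ is supported on a single stack.*

*Proof.* See Appendix D. ∎

Every run whose regret $J^*-J$ once falls below a fixed positive threshold is successful (Proposition 4). The theorem therefore applies to a diverse library of well-trained options that is fine-tuned end to end.

The single recurrent class is the essential point for average reward. Several almost non-terminating options can share the stationary distribution in any proportions, with every individual decision nearly deterministic and nearly no loss of reward. The theorem says that such coexistence is destroyed, however small the deliberation cost is.

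## Arbitrary Subgoals

Finally, we ask whether a hierarchy that escapes a takeover has discovered something about the task. Choose a nonempty set $S_0\subseteq S$ of subgoals and a map $\phi$ from $S_0$ to stacks. Consider the agent that acts by $a^*$, adopts the stack $\phi(s)$ whenever it enters $s\in S_0$, and keeps its stack elsewhere. Let $d^\phi$ be its stationary distribution.

**Theorem 3 (Subgoal Theorem).** *Assume (U), and let $N\ge2$ and $\kappa=0$. Suppose that $S_0=S$ or that some stack is outside the range of $\phi$. Then there is a nonempty open set of initializations whose runs are successful and satisfy $d_t\to d^\phi$.*

*Proof.* See Appendix E. ∎

With $|S_0|=1$ this is a takeover. With $S_0=S$ the stack is an arbitrary function of the current state and carries no memory. In between, subgoals in the corners of a room have a basin of attraction just as subgoals at doorways do.

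## Conclusion and Future Work

From a small initialization, exact two-level average reward OCPG solves the task and discards all options but one. At any depth, a deliberation cost produces the same outcome in almost every successful run. Without that cost other hierarchies can survive, but the reward places no restriction on their subgoals.

These results concern tabular parameters and exact gradients. Theorem 2 assumes success, and Theorem 1 is proved for two levels only. Extending Theorem 1 to greater depth would require following a sequence of symmetry-breaking events. Sampled updates and shared parameters are also not covered.

## References

- Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods. *JMLR* 22.
- Anantharam, V., and Tsoucas, P. 1989. A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8.
- Bacon, P.-L.; Harb, J.; and Precup, D. 2017. The option-critic architecture. *AAAI*.
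- Cai, Y.; Zhou, K.; Wu, J.; Mei, S.; Lindsey, M.; and Bartlett, P. 2025. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*.
- Dharmavaram, A.; Riemer, M.; and Bhatnagar, S. 2019. Hierarchical average reward policy gradient algorithms. arXiv:1911.08826.
- Harb, J.; Bacon, P.-L.; Klissarov, M.; and Precup, D. 2018. When waiting is not an option. *AAAI*.
- Ji, Z., and Telgarsky, M. 2020. Directional convergence and alignment in deep learning. *NeurIPS*.
- Kurdyka, K.; Mostowski, T.; and Parusiński, A. 2000. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics* 152.
- Lee, J.; Simchowitz, M.; Jordan, M.; and Recht, B. 2016. Gradient descent only converges to minimizers. *COLT*.
- Li, Z.; Luo, Y.; and Lyu, K. 2021. Towards resolving the implicit bias of gradient descent for matrix factorization. *ICLR*.
- Liu, B., and Jing, Y. 2026. When do options help? Policy necrosis and redundant coverage in option-critic. arXiv:2609.05508.
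- Lyu, K., and Li, J. 2020. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Miller, C. 1994. Expansions of the real field with power functions. *Annals of Pure and Applied Logic* 68.
- Riemer, M.; Liu, M.; and Tesauro, G. 2018. Learning abstract options. *NeurIPS*.
- Riemer, M.; Cases, I.; Rosenbaum, C.; Liu, M.; and Tesauro, G. 2020. On the role of weight sharing during deep option learning. *AAAI*.
- Shazeer, N., et al. 2017. Outrageously large neural networks. *ICLR*.
- Sutton, R.; McAllester, D.; Singh, S.; and Mansour, Y. 2000. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Vezhnevets, A., et al. 2017. FeUdal networks for hierarchical reinforcement learning. *ICML*.
- Xu, S.; Deng, M.; and Zeng, T. 2026. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. arXiv:2610.39442.
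- Zhang, S., and Whiteson, S. 2019. DAC: The double actor-critic architecture for learning options. *NeurIPS*.

# Appendix

The letters $c,C$ denote positive constants that may change from line to line. Appendices C, D and E are independent of one another, and the notation they introduce is local.

## A. The Hierarchy as a Decision Graph

In the spirit of Zhang and Whiteson (2019), we treat each softmax as a node $g$ and its choices as edges $e$.

- A *selection node* $[s,o^{1:\ell}]$, with $0\le\ell<N-1$, chooses $o^{\ell+1}$ and leads to $[s,o^{1:\ell+1}]$.
- A *leaf* $[s,o]$ chooses an action $a$. This *action edge* leads to $\langle s',o\rangle$ with probability $P(s'|s,a)$.
- A *termination node* $\langle s,o^{1:\ell}\rangle$, with $\ell\ge1$, either continues to $[s,o^{1:\ell}]$ or terminates to $\langle s,o^{1:\ell-1}\rangle$. Here $\langle s,\emptyset\rangle$ means $[s,\emptyset]$.

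For finite $\theta$ the chain on nodes is irreducible. Let $m_e(\theta)>0$ be the stationary frequency of $e$ per primitive step. On action edges, $m$ equals $d$. Let $\mathcal M$ be the set of nonnegative edge vectors that conserve flow at each node and have total mass one on action edges.

Put $\Delta_e=\Delta(s,a)$ on action edges, $\Delta_e=\kappa$ on terminating edges, and $\Delta_e=0$ otherwise. By stationarity the terms in $h^*$ cancel, so

$$R:=J^*-J=\sum_e\Delta_e m_e>0 .$$

We set $q=-\log R$ and use the inner product $\langle x,y\rangle=\sum_e x_ey_e/\alpha_e$. In the time variable $\tau=\int_0^tR$, equation (1) becomes

$$\theta'=\nabla q(\theta).$$

A deterministic hierarchy $T$ chooses one edge at each node. We identify it with the vector equal to $\alpha_e$ on those edges and zero elsewhere, so that $\langle T,\theta\rangle=\sum_{e\in T}\theta_e$. Let $\mathcal B$ be the set of such $T$ with one recurrent class, and let $m^T\in\mathcal M$ be their edge frequencies. Let $\mathcal A\subseteq\mathcal B$ consist of those with $R_T:=\sum_e\Delta_em^T_e>0$.

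**Lemma 1.** *There are constants $c_T>0$ such that $m(\theta)=\sum_{T\in\mathcal B}w_T(\theta)\,m^T$, where $w_T(\theta)\propto c_Te^{\langle T,\theta\rangle}$ is a probability vector. Consequently,*

$$q(\theta)=\log\sum_{T\in\mathcal B}c_Te^{\langle T,\theta\rangle}-\log\sum_{T\in\mathcal A}c_TR_Te^{\langle T,\theta\rangle}. \tag{2}$$

*Proof.* Let $\nu_g$ be the sum, over spanning trees directed towards $g$, of the product of their transition probabilities. By the Markov chain tree theorem (Anantharam and Tsoucas 1989), $\nu$ is a positive multiple of the stationary distribution when there is one recurrent class. Otherwise no such tree has positive weight, and $\nu=0$.

The sum $\nu_g$ is linear in the choice probabilities of each other node and independent of those at $g$. Draw $T$ by sampling the nodes independently. For an edge $e$ at $g$,

$$\Pr(e\in T)\,\nu_g(\theta)=\mathbb E\big[\mathbf 1_{e\in T}\,\nu_g(T)\big]=\sum_{T\in\mathcal B}\Pr(T)\,c_T\,m^T_e ,$$

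where $c_T$ is the sum of $\nu(T)$ over leaves. Since $\Pr(T)\propto e^{\langle T,\theta\rangle}$, normalizing gives the claim. ∎

**Lemma 2.** *Let $\delta$ be a difference of two points of $\mathcal M$ with $\sum_e\Delta_e\delta_e=0$, and put $\omega_e=\delta_e/m_e(\theta)$. Then*

$$\sum_e\omega_e\,\partial_eq=0,\qquad D^2q[\omega,\omega]=\sum_e\omega_e^2\,\partial_eq. \tag{3}$$

*Proof.* For small $\varepsilon$, the logits $\theta_e+\log(1+\varepsilon\omega_e)$ choose edges in proportion to $m+\varepsilon\delta\in\mathcal M$. By irreducibility, $m+\varepsilon\delta$ is their frequency vector. So $q$ is constant along this curve. Differentiate once and twice at $\varepsilon=0$. ∎

## B. Convergence of Successful Runs

Call a function a *log-ratio* if it has the form (2), for arbitrary finite sets of vectors $\mathcal A,\mathcal B$ and positive coefficients. Normalizing the terms of the two sums gives a pair $\mathbf w(\theta)$ of probability vectors. The gradient is the difference of their means, and the Hessian is the difference of their covariances. Both are bounded Lipschitz functions of $\mathbf w$, and $D\mathbf w$ is bounded.

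Put $q_\infty(\theta)=\max_{x\in\mathcal B}\langle x,\theta\rangle-\max_{x\in\mathcal A}\langle x,\theta\rangle$. A term whose exponent lies $z$ below the maximum has weight $O(e^{-z})$, and $ze^{-z}$ is bounded. Hence, for some $C_0$,

$$|q-q_\infty|\le C_0,\qquad |q-\langle\theta,\nabla q\rangle|\le C_0,\qquad |D\mathbf w(\theta)[\theta]|\le C_0. \tag{4}$$

The monotone quantity in the next lemma is the modified margin of Lyu and Li (2020) and Cai et al. (2025).

**Lemma 3.** *Let $q$ be a log-ratio, let $\theta'=\nabla q$, and suppose that $q>C_0$ at some time. From then on $(q-C_0)/|\theta|$ is nondecreasing, and $\nabla q\to v$ for some $v\neq0$. Moreover, there is a log-ratio $F$, with weights $\mathbf w^F$, such that $\psi=\theta-\tau v$ satisfies*

$$\psi'=\nabla F(\psi)+O(e^{-c\tau}),\qquad \mathbf w(\theta)=\mathbf w^F(\psi)+O(e^{-c\tau}),\qquad \int^\infty|\nabla F(\psi)|^2\,d\tau<\infty .$$

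*Proof.* By (4), $\langle\theta,\nabla q\rangle\ge q-C_0>0$. The Cauchy–Schwarz inequality gives

$$\Big(\log\frac{q-C_0}{|\theta|}\Big)'=\frac{|\nabla q|^2}{q-C_0}-\frac{\langle\theta,\nabla q\rangle}{|\theta|^2}\ge0. \tag{5}$$

Thus $|\nabla q|\ge(q-C_0)/|\theta|\ge c$, and $q\ge c\tau$ for large $\tau$.

Let $y=\theta/\tau$, which is bounded. By (4), the bounded function $q/\tau-|y|^2/2$ has derivative $|\nabla q-y|^2/\tau+O(\tau^{-2})$. Hence $\int^\infty|\nabla q-y|^2\,d\tau/\tau<\infty$.

Suppose that $y(\tau_k)\to v$. Since $y'=(\nabla q-y)/\tau$, the curve $y$ moves by $o(1)$ on $[\tau_k,2\tau_k]$. These intervals contain times at which $\nabla q\to v$. At those times the weights concentrate on the sets $\mathcal B_v$ and $\mathcal A_v$ of maximizers of $\langle\cdot,v\rangle$. Therefore

$$v\in\operatorname{conv}\mathcal B_v-\operatorname{conv}\mathcal A_v. \tag{6}$$

The functional $\langle\cdot,v\rangle$ is constant on $\mathcal B_v$ and on $\mathcal A_v$, so $v$ is the point of least norm in $\operatorname{aff}\mathcal B_v-\operatorname{aff}\mathcal A_v$. There are finitely many such points, and the limit set of $y$ is connected. So $y\to v$, and $v\neq0$ because $q\ge c\tau$.

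Define $F$ by restricting the two sums to $\mathcal B_v$ and $\mathcal A_v$ and subtracting $\langle v,\theta\rangle$. By (6), $F$ and its weights are invariant under translation along $v$. The discarded terms have weight $O(e^{-c\tau})$. This gives the two approximations, and also $F(\psi)'=|\nabla F|^2+O(e^{-c\tau})$.

If $\int|\nabla F|^2=\infty$, then $F(\psi)\to\infty$. Inequality (5) then holds for $F$ and $\psi$, with the constant of $F$ and an integrable error. It forces $F(\psi)\ge c\tau$, which contradicts $\psi=o(\tau)$. So the integral is finite. Its integrand is Lipschitz, so $\nabla F(\psi)\to0$ and $\nabla q\to v$. ∎

**Proposition 4.** *A run is successful if and only if $R<e^{-C_0}$ at some time. In that case $\theta(t)/\log t$ and $d_t$ converge, and every coordinate of $d_t$ that tends to zero is $O(t^{-\gamma})$ for some $\gamma>0$.*

*Proof.* The first claim follows from Lemma 3. We have $d(1/R)/dt=|\nabla q|^2\to|v|^2$, so $\log t=q+O(1)=(|v|^2+o(1))\tau$. Hence $\theta/\log t$ converges.

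By Lemma 1, $\tau^{-1}\log m_e$ has a limit. Call $e$ *persistent* if this limit is zero. Every other edge decays as a power of $t$. We claim that

$$e\text{ persistent}\ \Longrightarrow\ \Delta_e=0,\quad v_e\ge0,\quad\text{and } v_e>0\text{ if } e\text{ is an action edge.} \tag{7}$$

The first part holds because $m_e\Delta_e\le R\le e^{-c\tau}$. Next, $m_e$ is at most the probability of choosing $e$, so $v_e$ is maximal at its node. The logits at a node have constant sum, which gives $v_e\ge0$. If $v_e=0$ at a leaf, then $v$ vanishes at that leaf. All its edges are then persistent, including one with $\Delta>0$, which is impossible.

Let $\bar m$ and $\bar m'$ be limit points of $m$ with the same support. That support consists of persistent edges. Apply the first identity in (3) with $\delta=\bar m-\bar m'$, pass to each limit using $\partial_eq\to v_e/\alpha_e$, and subtract. Summing over the common support,

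$$\sum_e\frac{v_e}{\alpha_e}\,\frac{(\bar m_e-\bar m'_e)^2}{\bar m_e\bar m'_e}=0 .$$

By (7), the two points agree on action edges. So $d_t$ has finitely many limit points, and it converges by connectedness.

Finally, suppose that a persistent action edge $e$ has $m_e\to0$. Along a sequence of times, fix $T,T_0\in\mathcal B$ with $w_Tm^T_e\ge m_e/|\mathcal B|$ and $w_{T_0}$ maximal. Then $w_T\asymp m_e$, so $m^T$ and $m^{T_0}$ are supported on persistent edges. The vector $\omega=w_T(m^T-m^{T_0})/m$ has all its entries in $[-o(1),1]$, and $\omega_e\ge1/|\mathcal B|-o(1)$. Together with (7), this contradicts the first identity in (3). ∎

## C. Proof of the Takeover Theorem

### The equations

Write $p_o(s)=\pi^1(o|s)$, with logit $z_o(s)$. Write $\beta_o(s)=\beta^1(s,o)$, with log-odds $b_o(s)$. Let $\pi=\pi^2$, let $P_o$ be the state transition matrix of option $o$, and let $d^*$ be the stationary distribution of $P^*$. Products of functions of $s$ are pointwise.

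Let $d_o(s)=d(s,o)$. The arrival frequency is $\iota_o=d_oP_o$, and the termination frequency is $f=\sum_o\iota_o\beta_o$. Then

$$d_o=fp_o+\iota_o(1-\beta_o). \tag{8}$$

Define the local regrets $\rho_o(s,a)=\pi(a|s,o)\Delta(s,a)$ and $\rho_o(s)=\sum_a\rho_o(s,a)$. Let $H$ solve the Poisson equation

$$H_o=\rho_o-R+P_o\big[(1-\beta_o)H_o+\beta_o\bar H\big],\qquad \bar H=\sum_op_oH_o .$$

The option values are $h^*-H_o$. The policy gradient theorem (Sutton et al. 2000) states that $\partial J/\partial\theta_e$ is $m_e$ times the advantage of $e$. Thus, with positive constants $\alpha_\Omega$ and $\alpha_\beta$,

$$\dot z_o=\alpha_\Omega\,fp_o(\bar H-H_o),\qquad \dot b_o=\alpha_\beta\,\iota_o\beta_o(1-\beta_o)(H_o-\bar H). \tag{9}$$

Put $\varepsilon=\max H-\min H+\max\rho$, with extrema over all $(s,o)$. A suboptimal action has advantage $-\Delta(s,a)+O(\varepsilon)$. For small $\varepsilon$ and $a\neq a^*(s)$, with $\alpha_\pi$ the learning rate of the actions, we get

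$$\dot\theta_{s,o,a}=-\alpha_\pi d_o\,\rho_o(s,a)\,(1+O(\varepsilon)).$$

The logits at a leaf have constant sum, so

$$\tfrac{d}{dt}\log\rho_o(s,a)=-\alpha_\pi d_o\,\big(\rho_o(s,a)+\rho_o(s)\big)(1+O(\varepsilon)). \tag{10}$$

Define the *imbalance* $\chi_o(s)$ as the largest value of $\log(\rho_o(s,a)/\rho_o(s,a'))$ over suboptimal $a,a'$. With $c_0=\alpha_\pi|A|/(|A|-1)$ and a constant $M\ge1$, the last two equations give

$$\tfrac d{dt}(1/\rho_o)=c_0\,d_o\,\big(1+O(\varepsilon+\chi_o)\big),\qquad \dot\chi_o\le-c\,d_o\rho_o\big(\min(\chi_o,1)-M\varepsilon\big). \tag{11}$$

The second relation holds for almost every $t$.

### The symmetric run

In the run from $\theta(0)=0$, all options remain identical and $z=b=0$. Each option follows the flat softmax gradient flow with rate $\alpha_\pi/K$. The second half of the next proof adapts an argument of Agarwal et al. (2021).

**Lemma 5.** *In an ergodic MDP, the flat softmax gradient flow attains $J^*$ in the limit.*

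*Proof.* Uniformly over policies, stationary probabilities are bounded below and expected hitting times are bounded above. Normalize the bias by $h(s_0)=0$, and let $\mathsf A$ be the advantage. Differentiating the Poisson equation gives $(I-P_\pi)\dot h=k-\dot J$, where

$$k(s)=\sum_a\dot\pi(a|s)\mathsf A(s,a)=\alpha\, d(s)\sum_a\pi(a|s)^2\mathsf A(s,a)^2\ge0 .$$

Summing until $s_0$ is hit gives $\dot h\ge-C\dot J$. So $h+CJ$ is monotone and bounded, and $\mathsf A$ has a limit $\bar{\mathsf A}$. If $\bar{\mathsf A}\le0$, the performance difference identity gives $J\to J^*$.

Otherwise fix a state having an action $a$ with $\bar{\mathsf A}_a>0$. If possible, choose such an $a$ with $\theta_a\to\infty$. Let $B$ be the set of actions $b$ with $\bar{\mathsf A}_b\le0$ and $\theta_b>\theta_a$ at all late times. Any other action with $\bar{\mathsf A}_b\le0$ eventually stays below $a$, since $\dot\theta_a>\dot\theta_b$ at any late time when the two logits are equal.

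Suppose first that all actions with $\bar{\mathsf A}>0$ have bounded logits. Their probabilities are then integrable, and so are those of all actions outside $B$. Hence the logits outside $B$ converge. The logits in $B$ are bounded below and the total is conserved, so all logits are bounded. This contradicts the integrability of $\pi_a$.

Suppose instead that $\theta_a\to\infty$. Actions with $\bar{\mathsf A}_b<0$ have eventually decreasing logits, so $\pi_b=o(\pi_a)$. Hence $\sum_{b\notin B}\pi_b\mathsf A_b>0$ eventually. The sum over all actions is zero, so $B$ is nonempty and $\sum_{b\in B}\theta_b$ eventually decreases. This contradicts $\theta_b>\theta_a\to\infty$ on $B$. ∎

In the symmetric run we therefore have $\varepsilon\to0$ and $d_o\to d^*/K$. By (10), $\int d_o\rho_o\,dt=\infty$. Then (11) gives $\chi\to0$ and, for suboptimal $a$,

$$t\rho_o(s,a)\ \longrightarrow\ \bar x(s):=\frac{K}{\alpha_\pi|A|\,d^*(s)} .$$

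### Breaking the symmetry

We now use the time $\ell=\log t$ and the coordinates $Y=(x,z,b)$, where $x_o(s,a)=t\rho_o(s,a)$. Together with $1/t$, they satisfy an autonomous ODE. It is smooth near $1/t=0$, $Y_\infty=(\bar x,0,0)$, because the chain on pairs $(s,o)$ is irreducible there and $H$ is linear in the costs $\rho$.

Put $X_o=\sum_ax_o(\cdot,a)$. At $1/t=0$ the system consists of

$$(\log x_o(s,a))'=1-\alpha_\pi d_o(s)\big(x_o(s,a)+X_o(s)\big)$$

together with (8) and (9), where now $P_o=P^*$ and $H$ is computed for the costs $X_o$. The point $Y_\infty$ is an equilibrium. Let $L$ be the Jacobian in $Y$ there. It splits into three parts.

- Perturbations of $x$ that preserve every $X_o(s)$ have eigenvalue $-1/|A|$.
- Perturbations common to all options have eigenvalue $-1$ in $X$, and eigenvalue $0$ in $z$ and $b$.
- Perturbations of $(X,z,b)$ that sum to zero over options form $K-1$ copies of one system, which we now compute.

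In the third part, $f$, $R$ and $\bar H$ are unchanged to first order. Put $y=-\delta\log X_o$, $V=-\delta H_o$ and $k=\delta z_o/2-\delta b_o/4$. Let $\bar X=(|A|-1)\bar x$. Linearizing at $\beta=1/2$ and $p=1/K$ gives

$$V=(I-\tfrac12P^*)^{-1}(\bar Xy),\qquad \delta d_o=\tfrac1K(d^*k)(I-\tfrac12P^*)^{-1},$$

$$y'=\frac{K\,\delta d_o}{d^*}-y,\qquad \delta z_o'=\frac{\alpha_\Omega}{2K}d^*V,\qquad \delta b_o'=-\frac{\alpha_\beta}{4K}d^*V .$$

The matrix $(I-\frac12P^*)^{-1}$ is entrywise positive. Thus $y'=B_1k-y$ and $k'=B_2y$, with entrywise positive matrices $B_1,B_2$. The remaining directions, where $y=k=0$, have eigenvalue zero.

By the Perron–Frobenius theorem, the system for $(y,k)$ has a simple real eigenvalue $\lambda$ that exceeds the real parts of all the others and has a positive eigenvector. Since $\lambda k=B_2y$, we have $\lambda>0$. So $\lambda$ is a semisimple, strictly dominant eigenvalue of $L$. Its eigenspace is

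$$E=\Big\{\delta\log x_o(s,a)=-\zeta_o\,y^*(s),\ \ \delta z_o=\zeta_o\,z^*,\ \ \delta b_o=-\zeta_o\,b^*\ :\ \sum_o\zeta_o=0\Big\},$$

where $y^*,z^*,b^*$ are positive in every state.

We next show that nearby runs leave along $E$. Li, Luo and Lyu (2021) use an argument of this kind for matrix factorization. The symmetric run $\bar Y(\ell)$ tends to $Y_\infty$ within the invariant set of identical options with $z=b=0$. All eigenvalues there are negative, including the eigenvalue $-1$ of the coordinate $1/t$. So the convergence is exponential in $\ell$, and the Jacobian along the run is $L(\ell)=L+O(e^{-c\ell})$.

Let $\Phi$ be the fundamental matrix of the variational equation. Then

$$\Phi(\ell,\ell_0)=e^{L(\ell-\ell_0)}+\int_{\ell_0}^\ell e^{L(\ell-u)}(L(u)-L)\Phi(u,\ell_0)\,du .$$

Gronwall's inequality gives $\|\Phi(\ell,\ell_0)\|\le Ce^{\lambda(\ell-\ell_0)}$. By dominated convergence, $e^{-\lambda(\ell-\ell_0)}\Phi(\ell,\ell_0)$ tends to a linear map into $E$. For a large fixed $\ell_0$, this map is close to the spectral projection, so it is onto $E$.

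The map from $\theta(0)$ to $Y(\ell_0)$ is a submersion. Hence the linearized response to an initial perturbation $\xi$ is $e^{\lambda\ell}(\Pi\xi+o(1))$, where $\Pi$ is linear and onto $E$. Outside finitely many hyperplanes, the coefficient vector $\zeta$ of $\Pi\xi$ has a unique largest entry. Fix such a $\xi$, and call that option $1$.

Let $Y^\sigma$ be the run from $\sigma\xi$. The difference $Y^\sigma-\bar Y$ obeys the variational equation with an error $O(|Y^\sigma-\bar Y|^2)$. While $|Y^\sigma-\bar Y|\le C\sigma e^{\lambda\ell}$, variation of constants bounds the accumulated error by $O(\sigma^2e^{2\lambda\ell})$. So this bound persists until $\sigma e^{\lambda\ell}=r$, for any sufficiently small fixed $r$. At that time,

$$Y^\sigma=Y_\infty+r\,\Pi\xi+O(r^2)+o(1)\qquad(\sigma\to0). \tag{12}$$

The constant in $O(r^2)$ depends on $\xi$, but not on $r$ or $\sigma$.

### The lead is never lost

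**Lemma 6.** *There is $c_1>0$ such that for every sufficiently small $\eta>0$ there is $\rho_0>0$ with the following property. Suppose that at time $t_1$ all entries of $z$ and $b$ lie in $[-1,1]$, that $\max\chi\le c_1\eta$ and $\max\rho\le\rho_0$, and that*

$$\beta_1<\beta_o,\qquad p_o\le(1-\eta)p_1,\qquad \rho_1\le(1-\eta)\rho_o$$

*in every state and for every $o\ne1$. Then the conclusions of Theorem 1 hold with $o^*=1$.*

*Proof.* Let $\delta=c_1\eta/M$. We take $c_1$ small enough that errors of order $c_1\eta$ are a small fraction of $\eta$. Let $[t_1,t_2)$ be the maximal interval on which, in all states and for all $o\ne1$,

$$\beta_1<\beta_o,\qquad \rho_1<(1-\eta/4)\rho_o,\qquad \varepsilon<\delta. \tag{13}$$

At $t_1$ the logits $z,b$ are bounded, so $\varepsilon=O(\rho_0)$. Thus (13) holds initially if $\rho_0$ is small. By (11), on this interval $\max\chi\le c_1\eta$ and every $\rho_o$ decreases. We show that $t_2=\infty$.

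*Step 1: option 1 has the highest value.* Put $G_o=H_o-H_1$ and $\bar G=\sum_op_oG_o$. Row $s$ of $P_o-P^*$ sums to zero and has size $O(\rho_o(s))$. We may therefore replace $P_o$ by $P^*$ in the Poisson equation, if we also replace $\rho_o$ by some $\tilde\rho_o=\rho_o(1+O(\delta))$. Subtracting the equation for option 1 gives

$$G_o=\tilde\rho_o-\tilde\rho_1+P^*\big[(1-\beta_o)G_o+(\beta_o-\beta_1)\bar G\big]. \tag{14}$$

The coefficients are nonnegative, with row sums below one. Hence $G_o\ge\tilde\rho_o-\tilde\rho_1\ge\eta\rho_o/8>0$ for $o\neq1$.

*Step 2: selection and termination move together.* By (9), $b_1$ decreases, so $\beta_1\le3/4$. Also,

$$\dot z_1-\dot z_o\ge\alpha_\Omega f(p_1-p_o)\bar G .$$

Thus $p_o/p_1$ decreases, and $p_1-p_o\ge\eta/K$. Since $f\ge\iota_1\beta_1$, we get $\dot z_1-\dot z_o\ge-\gamma_0\dot b_1$, where $\gamma_0=\alpha_\Omega\eta/(K\alpha_\beta)$. Integrating gives, in every state,

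$$1-p_1\le C\beta_1^{\gamma_0}. \tag{15}$$

*Step 3: option 1 is used most.* Let $\Gamma(P,\beta)=(I-P\operatorname{diag}(1-\beta))^{-1}$, which decreases entrywise in $\beta$. By (8), $d_o=(fp_o)\Gamma(P_o,\beta_o)$. For stochastic $P$ near $P^*$, we claim that entrywise

$$\Gamma(P,\beta)=\Gamma(P^*,\beta)\big(1+O(\|P-P^*\|)\big),\qquad\text{uniformly in }\beta\in(0,\tfrac34]^S .$$

Indeed, at $P=P^*$ the adjugate is entrywise positive for all $\beta\in[0,\frac34]^S$, by irreducibility. So it is bounded below and has relative error $O(\|P-P^*\|)$. The determinant satisfies $\det\cdot\mathbf 1=\operatorname{adj}\cdot P\beta$. The entries of $\operatorname{adj}\cdot P$ are also bounded below and Lipschitz in $P$, so the determinant has the same relative error.

Using $\beta_o>\beta_1$, we conclude that

$$d_o\le(1+O(\delta))\Big(\max_s\frac{p_o}{p_1}\Big)d_1\le(1-\tfrac34\eta)\,d_1. \tag{16}$$

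Since $\sum_od_o=d^*+O(\delta)$, we have $d_1\ge c$. Since $\iota_o=d_oP^*+O(\delta)$, we also have $\iota_1\ge c$ and $\iota_o\le\iota_1$.

*Step 4: the first two inequalities in (13) persist.* Integrating (11) and using (16) gives $\rho_1\le(1-\eta/2)\rho_o$. If $\beta_1(s)=\beta_o(s)=\beta$ at time $t_2$, then at that time

$$\dot b_o-\dot b_1=\alpha_\beta\,\beta(1-\beta)\big[\iota_oG_o+(\iota_1-\iota_o)\bar G\big]>0 .$$

This is impossible at a first meeting.

*Step 5: the third inequality persists.* Small termination probabilities could amplify small regrets. We rule this out by showing that, for any $\delta'>0$ and sufficiently small $\rho_0$,

$$\rho_o\le\delta'\beta_o\qquad\text{in all states, for all } o. \tag{17}$$

By (8), (9) and (11),

$$\tfrac d{dt}(1/\beta_o)=\alpha_\beta\,\iota_o(1-\beta_o)^2(\bar G-G_o)\le\alpha_\beta\,d_o(1-p_1)\le C(1-p_1)\tfrac d{dt}(1/\rho_o).$$

By (15), there is $\beta_*\in(0,1/4)$ such that $C(1-p_1(s))\le\delta'/2$ once $\beta_1(s)\le\beta_*$. Before that time, $1/\beta_o\le1/\beta_*$. After it, $1/\beta_o\le1/\beta_*+\delta'/(2\rho_o)$. So (17) holds if $\rho_0\le\delta'\beta_*/2$.

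Let $W$ be the maximum of $(1-\beta_o)G_o+\beta_o\bar G$ over all states and all $o\neq1$. By (14) and (17), $G_o\le W+2\delta'\beta_o$. Since $p_1\ge1/K$, at the maximizer we have

$$W\le(1-\beta_o)(W+2\delta'\beta_o)+\beta_o(1-\tfrac1K)(W+2\delta').$$

Hence $W\le4K\delta'$ and $G=O(\delta')$. Finally,

$$(I-P^*)H_1=\tilde\rho_1-R+P^*(\beta_1\bar G)=O(\delta'),$$

so $H_1$ has oscillation $O(\delta')$. A suitable choice of $\delta'$ gives $\varepsilon\le\delta/2$. Therefore $t_2=\infty$.

*Step 6: takeover.* By (11), $1/\rho_o=O(t)$. Step 1 then gives $\frac d{dt}(1/\beta_1)\ge c(1-p_1)/t$, where $c$ now depends on the run. If $\beta_1(s)\to0$, then $p_1(s)\to1$ by (15). Otherwise $(1-p_1(s))/t$ is integrable, and $p_1(s)\to1$ by monotonicity. By (16), $d_o\to0$ for $o\ne1$. Also $\rho_1\to0$, because $d_1\ge c$. So the run is successful, and Proposition 4 gives $d_o=O(t^{-\gamma})$.

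Since $\theta/\log t$ converges, $\beta_1(s)$ either decays as a power of $t$ or equals $t^{-o(1)}$. In the second case $f(s)\le2\iota_1(s)\beta_1(s)$ eventually. Then $\dot z_1\le-C\dot b_1$, so $z_1(s)=o(\log t)$. The logit $z_1(s)$ is the largest at its node and the sum is conserved, so every $z_o(s)$ is $o(\log t)$. This gives $d_o(s)\ge f(s)p_o(s)=t^{-o(1)}$, a contradiction. Hence $\beta_1$ decays as a power of $t$, and by (15) so does $1-p_1$. ∎

To finish the proof of Theorem 1, return to (12). For small $r$ and then small $\sigma$, the quantities $z_1-z_o$, $b_o-b_1$ and $\log(\rho_o/\rho_1)$ are all at least $cr$ in every state. Meanwhile $\max\chi=O(r^2)+o(1)$, and $\max\rho=O(1/t)\to0$ as $\sigma\to0$. Fix $r$ small and take $\eta=cr/2$. Lemma 6 then applies for all sufficiently small $\sigma$. The Gaussian statement follows by dominated convergence. ∎

## D. Proof of the Collapse Theorem

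By (3), a run that does not collapse has a direction of positive curvature at all late times. The usual saddle avoidance theorem (Lee et al. 2016) does not apply, because $\theta$ diverges and we do not know that the Hessian converges. We show instead that the Hessian is nearly constant on very long time windows. The first lemma uses curve selection in the manner of Kurdyka, Mostowski and Parusiński (2000).

**Lemma 7.** *Let $F$ be a log-ratio and $F_\infty\in\mathbb R$. Put $f=F_\infty-F$ and $\ell=\log(1/f)$. Along any sequence of points $\psi$ with $f>0$ and $f\to0$:*

1. *$f=O(|\nabla F|)$.*
2. *If $\psi/\ell$ is bounded, then $\langle\psi/\ell,\nabla F\rangle=f+o(|\nabla F|)$.*

*Proof.* We use a theorem of Miller (1994). The real field with restricted analytic functions and all real powers is o-minimal, and every positive definable germ at $0^+$ is asymptotic to $cs^r$ for some real $r$. In such a structure, a definable family of nonempty sets has a definable selection. Definable germs are $C^1$ and have limits in the extended reals (van den Dries 1998). By l'Hôpital's rule, a positive germ $\varphi\sim cs^r$ therefore satisfies $s\varphi'/\varphi\to r$.

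Take orthonormal coordinates and put $x_i=e^{\psi_i}$. On $\{0<f<1\}$, both $f$ and $\nabla F$ are definable in $x$. Consider a definable curve $x(s)$ with $0<f(x(s))<s$. The exponent of $f$ is at least one, so $\psi/\ell$ and $d\psi/d\ell$ tend to the same finite limit as $s\to0$. The chain rule gives

$$\langle d\psi/d\ell,\nabla F\rangle=f. \tag{18}$$

If part 1 fails, we can select such a curve with $|\nabla F|<sf$. This contradicts (18).

If part 2 fails, pass to a subsequence on which $(\psi/\ell,\ \nabla F/|\nabla F|,\ f/|\nabla F|)$ tends to a triple $(u,n,a)$ with $\langle u,n\rangle\ne a$. Take a closed box around this triple on which the inequality persists. Membership in the box is definable, because bounds on $\psi_i/\ell$ compare $x_i$ with fixed powers of $f$. Select a curve with $0<f<s$ whose triple stays in the box. Dividing (18) by $|\nabla F|$ and letting $s\to0$ gives a contradiction. ∎

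**Lemma 8.** *Fix a successful run, $\Lambda>1$ and $\delta>0$. For infinitely many integers $k$, the pair $\mathbf w(\theta(\tau))$ varies by at most $\delta$ over $\tau\in[k,\Lambda k]$.*

*Proof.* Take $F$ and $\psi$ from Lemma 3. It suffices to treat $\mathbf w^F(\psi)$. Let $F_\infty=\lim F(\psi)$ and $I(\tau)=\int_\tau^\infty|\nabla F|^2$, so that $f=I+O(e^{-c\tau})$. The length of $\psi$ over $[k,\Lambda k]$ is at most $\sqrt{\Lambda kI(k)}+o(1)$. This proves the lemma when $\liminf\tau I(\tau)=0$.

Otherwise $I\ge c/\tau$ eventually, and $f\sim I$. Part 1 of Lemma 7 gives $I'\le-cI^2$. Hence $f\asymp1/\tau$ and $\ell=\log\tau+O(1)$. The exponential errors are $o(|\nabla F|)$, so $\ell$ is eventually increasing and can serve as the time variable. Put

$$z=\frac{d\psi}{d\ell}=\frac{f\,\nabla F}{|\nabla F|^2}+o(1),\qquad y=\frac\psi\ell .$$

Both are bounded, by part 1 of Lemma 7. Multiplying part 2 by $f/|\nabla F|^2$ gives $\langle y,z\rangle=|z|^2+o(1)$. Therefore

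$$\ell\,\frac{d}{d\ell}\frac{|y|^2}2=\langle y,z-y\rangle=-|z-y|^2+o(1).$$

Since $y$ is bounded, $\int^L|z-y|^2\,d\ell/\ell=o(\log L)$. So for every fixed $D$,

$$\liminf_{L\to\infty}\int_L^{L+D}|z-y|^2\,d\ell=0 .$$

By (4) applied to $F$,

$$\frac{d\mathbf w^F}{d\ell}=D\mathbf w^F[z-y]+\frac{D\mathbf w^F[\psi]}{\ell}=O\big(|z-y|+1/\ell\big).$$

Thus $\mathbf w^F$ has arbitrarily small variation on arbitrarily late intervals $[L,L+D]$. For large $D$, each of them contains a window $\tau\in[k,\Lambda k]$, because $\ell=\log\tau+O(1)$. ∎

**Lemma 9.** *For almost every successful initialization, $\liminf_{\tau\to\infty}\lambda_{\max}(\nabla^2q(\theta(\tau)))\le0$.*

*Proof.* Fix $a>0$ and a closed ball of initializations. It suffices to show that the successful points of this ball with $\lambda_{\max}\ge2a$ at all late times form a null set. Let $n$ be the dimension, let $C_2$ bound $\|\nabla^2q\|$, and put $\gamma=a/n$. Choose $\Lambda$ with $\gamma(\Lambda-1)/2>nC_2$.

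For a small $\delta$, take a finite $\delta$-net $\{\mathbf w_j\}$ of the possible weight pairs, with corresponding Hessians $H_j$. Let $B_{k,j}$ be the set of points of the ball whose weights stay within $2\delta$ of $\mathbf w_j$ throughout $[k,\Lambda k]$. By Lemma 8, each point in question lies in infinitely many sets $B_{k,j}$ with $\lambda_{\max}(H_j)\ge a$. We bound the volume of such a set.

The difference $y$ of two runs from $B_{k,j}$ satisfies $y'=\bar H(\tau)y$, where $\bar H$ averages the Hessian over the segment between them. The weights on that segment are normalized weighted geometric means of the weights at its ends. They are therefore within $O(\delta)$ of $\mathbf w_j$. For small $\delta$, this gives $\|\bar H-H_j\|\le\gamma/8$.

Some interval $(\lambda,\lambda+\gamma)\subset(0,a)$ contains no eigenvalue of $H_j$. Split $y=y_++y_-$ according to the eigenvalues above and below it. On the cone $|y_+|\ge|y_-|$ we have $|y_+|'\ge(\lambda+\frac34\gamma)|y_+|$. On its boundary we have $|y_-|'\le(\lambda+\frac14\gamma)|y_-|$. So the cone is invariant. If $y(k)$ is parallel to a fixed top eigenvector of $H_j$, then

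$$|y(\Lambda k)|\ge e^{\gamma(\Lambda-1)k/2}\,|y(k)| .$$

Up to time $\Lambda k$, all the runs stay in a ball of radius $O(k)$. So the image of $B_{k,j}$ at time $k$ meets each line in that eigendirection in a set of diameter $O(ke^{-\gamma(\Lambda-1)k/2})$. By Liouville's formula, the flow up to time $k$ shrinks volumes by a factor of at most $e^{nC_2k}$. Fubini's theorem gives

$$\operatorname{vol}(B_{k,j})\le Ck^n\,e^{nC_2k-\gamma(\Lambda-1)k/2}.$$

This is summable in $k$, and the Borel–Cantelli lemma completes the proof. ∎

To prove Theorem 2, take a run satisfying Lemma 9. Choose times $\tau_k\to\infty$ along which $\limsup\lambda_{\max}\le0$, the frequencies $m$ tend to some $\bar m$, and $w_T\ge1/|\mathcal B|$ for one fixed $T\in\mathcal B$.

By Lemma 1, $\delta=m^T-\bar m$ is supported within the support of $\bar m$, which consists of persistent edges. Thus Lemma 2 applies, and $\omega=\delta/m$ is bounded. In the limit, the second identity in (3) gives

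$$\sum_{e:\ \bar m_e>0}\frac{v_e}{\alpha_e}\Big(\frac{m^T_e-\bar m_e}{\bar m_e}\Big)^2\le0 .$$

By (7), $m^T$ and $\bar m$ agree on action edges. Proposition 4 now gives $d_t\to d^T$, with the stated decay. If $\kappa>0$, then by (7) no terminating edge is persistent. So the recurrent class of $T$ contains no termination and uses a single stack. ∎

## E. Proof of the Subgoal Theorem

Let $\mathcal L$ be the set of leaves charged by $d^\phi$. Let $\mathcal T$ be the set of $T\in\mathcal B$ with the following two properties.

- At each leaf of $\mathcal L$, $T$ chooses $a^*$.
- At each node $\langle s',o\rangle$ that can follow such an action, $T$ continues if $s'\notin S_0$, and leads to the leaf $[s',\phi(s')]$ if $s'\in S_0$.

Every $T\in\mathcal T$ has $d^T=d^\phi$ and $R_T=0$. The set $\mathcal T$ is nonempty. Indeed, the hierarchy that always acts by $a^*$, redraws its whole stack on $S_0$ and continues elsewhere has one recurrent class, because $P^*$ is irreducible.

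We construct a strict local maximum of $q_\infty(\theta)/|\theta|$ near which only members of $\mathcal T$ carry weight.

*Step 1: a candidate direction.* For $T\in\mathcal T$, let $u^T$ be the point of least norm in

$$\mathcal P_T=\{u:\ \langle u,T-T'\rangle\ge1\ \text{ for all }T'\in\mathcal A\}.$$

This polyhedron is nonempty, since it contains a large multiple of $T$. Choose $T\in\mathcal T$ minimizing $|u^T|$, and put $u=u^T$.

By the optimality conditions, $u$ is a nonnegative combination of the vectors $T-T'$. At each node, its entries therefore sum to zero and are nonpositive off $T$. So either $u$ vanishes at the node, or the edge of $T$ has the only positive entry there. In particular $T$ maximizes $\langle\cdot,u\rangle$ over $\mathcal B$, and $q_\infty(u)=1$.

*Step 2: a shortest path formula.* Let $Z_0$ be the recurrent class of $T$. Consider any vector $u'$ for which the edge of $T$ is maximal at every node. The *gap* of an edge is the maximum of $u'$ at its node minus $u'_e$. Let $x(g)$ be the least total gap along a path from $Z_0$ to $g$. We claim that

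$$q_\infty(u')=\min\{x(g)+\operatorname{gap}_e:\ e\text{ is an edge at } g,\ \Delta_e>0\}. \tag{19}$$

At $\theta=\lambda u'$ with $\lambda\to\infty$, an edge has probability of order $e^{-\lambda\operatorname{gap}_e}$. Every spanning tree directed towards $g$ contains a path from $Z_0$, so $\nu_g=O(e^{-\lambda x(g)})$. Conversely, take a cheapest simple path to $g$. Direct all other nodes towards its starting point along transitions of $T$. This is a tree directed towards $g$ that attains the bound. Thus $m_e\asymp e^{-\lambda(x(g)+\operatorname{gap}_e)}$, which proves (19). For such $u'$, membership in $\mathcal P_T$ is equivalent to $q_\infty(u')\ge1$.

*Step 3: $u$ suppresses every unwanted leaf.* Let $x$ and the gaps now refer to $u$, and let $Z=\{g:x(g)=0\}$. We claim that $u$ vanishes at every node of $Z\setminus Z_0$.

Suppose that it does not vanish at $g_1\in Z\setminus Z_0$. Take $\varepsilon>0$ smaller than every positive gap. Form $u'$ by lowering the entry of $T$ at $g_1$ by $\varepsilon$, and raising it by $\varepsilon$ at each node of $Z_0$ where $u$ vanishes. Then

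$$|u'|^2\le|u|^2-c\varepsilon+O(\varepsilon^2).$$

Put $\tilde x=0$ on $Z_0$ and $\tilde x=\max(x,\varepsilon)$ elsewhere. The edges of $T$ at nodes of $Z_0$ stay in $Z_0$ and have $\Delta_e=0$. Every other edge $e$, at a node $g$, satisfies

$$\tilde x(g)+\operatorname{gap}'_e\ \ge\ \max\big(x(g)+\operatorname{gap}_e,\ \varepsilon\big).$$

This is checked directly in the three cases $g\in Z_0$, $g=g_1$, and all remaining nodes. The right side is at least the value of $\tilde x$ at any successor of $e$. By induction along paths, the distances for $u'$ are at least $\tilde x$. Then (19) gives $q_\infty(u')\ge1$. For small $\varepsilon$ this contradicts the minimality of $u$, and the claim follows.

Consequently, all edges at nodes of $Z\setminus Z_0$ have zero gap. By (19), none of these nodes is a leaf, because every leaf has an edge with $\Delta_e>0$. So no path that starts in $Z\setminus Z_0$ and avoids $Z_0$ can reach a leaf.

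*Step 4: all maximizers lie in $\mathcal T$.* Let $T''$ maximize $\langle\cdot,u\rangle$ over $\mathcal B$. It uses only edges of zero gap. By (19), it chooses $a^*$ on $\mathcal L$. From a following node $\langle s',o\rangle$ it stays in $Z$, so it reaches a leaf of $\mathcal L$.

If $s'\in S_0$, that leaf must be $[s',\phi(s')]$. If $s'\notin S_0$, consider terminating all levels and selecting a stack outside the range of $\phi$. After its first edge, this path avoids $Z_0$ and ends at a leaf. By Step 3, its first edge has positive gap, so $T''$ continues. Hence $T''\in\mathcal T$.

*Step 5: a trapping region.* For $u'$ near $u$, every maximizer of $\langle\cdot,u'\rangle$ over $\mathcal B$ is also a maximizer for $u$, and so lies in $\mathcal T$. Suppose in addition that $q_\infty(u')=1$ and $|u'|\le|u|$. Then $u'\in\mathcal P_{T''}$ for some $T''\in\mathcal T$, and the choice of $u$ forces $u'=u^{T''}$. There are finitely many such points. So $u/|u|$ is a strict local maximum of $q_\infty$ on the unit sphere.

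Choose a closed spherical cap $\mathcal C$ around $u/|u|$ on which all maximizers lie in $\mathcal T$, and for which $a:=\max_{\partial\mathcal C}q_\infty$ satisfies $0<a<1/|u|$. Define

$$\mathcal W=\Big\{\theta:\ \frac{\theta}{|\theta|}\in\operatorname{int}\mathcal C,\quad \frac{q(\theta)-C_0}{|\theta|}>a\Big\}.$$

This set is open and contains all large multiples of $u$. Along a run from $\mathcal W$, the ratio $(q-C_0)/|\theta|$ is nondecreasing by Lemma 3. By (4) it is at most $q_\infty(\theta/|\theta|)$, so the direction of $\theta$ never reaches $\partial\mathcal C$.

The run is therefore successful, and $v/|v|\in\mathcal C$. The weights in Lemma 1 concentrate on $\mathcal B_v\subseteq\mathcal T$, which gives $d_t\to d^\phi$. ∎
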